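\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\tO}{\widetilde O}
\newcommand{\hth}{\widehat\theta}
\newcommand{\nos}{\textsc{NOS}}

\title{Optimal Regret for Linear Contextual Bandits\\ under Attacks on Contexts and Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contextual bandit algorithm can be attacked before it acts, through the contexts or the mean
rewards, and after it acts, through the reward that it observes. For linear rewards in dimension
$d$, the price of the second kind of attack is known. The price of the first has been determined
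only for a fixed set of arms. With changing contexts, an attack of total size $C$ was known to cost
between $\sqrt d\,C$ and $dC$ in regret. We close this gap. We give a polynomial-time algorithm
whose regret over $T$ rounds is $\tO(d\sqrt T+\sqrt d\,C+d\bar U)$ with high probability, for
contexts and attacks chosen by an adaptive adversary. Here $\bar U$ is a given bound on attacks of
the second kind, while $C$ is unknown. All three terms are optimal up to logarithmic factors. When a
bound on $C$ is given and the best arm always leads by $\Delta$, the first term can be replaced by
$d^2/\Delta$. The algorithm chooses the most optimistic random perturbation of its estimate under
moment constraints, and then uses this perturbation in place of the context in its regression.
\end{abstract}

\section{Introduction}

A recommender system learns from descriptions of users and items, and from the feedback on what it
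shows. Both are supplied by parties who may wish to mislead it. Altering either one slightly can
make the standard linear bandit algorithm of \cite{abbasi} suffer linear regret \cite{garcelon}. We
ask how much regret an attack of a given size can impose on the best possible algorithm.

Bandits with corrupted rewards were first studied in the multi-armed case \cite{lykouris,gupta}. In
the linear case the answer depends on when the adversary moves. If it changes the rewards by a total
of $U$ \emph{after} seeing the chosen arms, the optimal regret is $d\sqrt T+dU$ up to logarithms,
even for adversarial contexts \cite{bogunovic,he}. (See \cite{di} for such attacks on adversarial
linear bandits.) In the model of \cite{lykouris,gupta}, the adversary commits to its corruptions,
of total size $C$, \emph{before} the arm is drawn. Every attack on the contexts is of this kind, and
so is model misspecification. Liu, Tajdini, Wagenmaker and Wei \cite{liu} showed that the optimal
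regret is then $d\sqrt T+\sqrt d\,C$ up to logarithms, provided that the arms and their features
never change.

The contextual case has remained open. For attacks on contexts, the bound of \cite{ding} multiplies
$\sqrt T$ by the size of the attack. The bound of \cite{foster} is
$\tO(d\sqrt T+(dT\sum_t\varepsilon_t^2)^{1/2})$, where $\varepsilon_t$ is the corruption in round
$t$, and its second term can be as large as $\sqrt{dTC}$. Wei, Dann and Zimmert \cite{wei} obtained
the additive bound $\tO(d^{4.5}\sqrt T+d^4C)$. Reductions to a fixed set of arms give
$\tO(d\sqrt T+d^{3/2}C)$ for i.i.d.\ or Markovian contexts \cite{hanna,buyuk}. To our knowledge,
the best additive bound is $\tO(d\sqrt T+dC)$, due to He, Zhou, Zhang and Gu \cite{he}, which
extends to unknown $C$ through the reduction of \cite{wei}. Their algorithm is deterministic, and no
deterministic algorithm can improve the term $dC$ \cite{liu}.

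\paragraph{Contribution.} We determine the minimax regret for both kinds of attack together.
\begin{itemize}
\item We introduce Normalized Optimistic Sampling (\nos), which solves one semidefinite program per
round. Given bounds $\bar C\ge C$ and $\bar U\ge U$, its regret is
$\tO(\min\{d\sqrt T,d^2/\Delta\}+\sqrt d\,\bar C+d\bar U)$, where the gap $\Delta$ need not be known
(Theorem~\ref{thm:known}).
\item Given only $\bar U$, a layered version has regret $\tO(d\sqrt T+\sqrt d\,C+d\bar U)$
(Theorem~\ref{thm:unknown}). This matches the known lower bounds (Proposition~\ref{prop:lower}).
Up to logarithms, adaptively chosen contexts are therefore no harder to defend than a fixed set of
arms.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

There are $T\ge2$ rounds and an unknown vector $\theta\in\R^d$. Round $t$ proceeds as follows.
\begin{enumerate}[itemsep=0mm]
\item The adversary chooses a set $A_t$ of at most $K$ arms, with a feature $x_t(a)\in\R^d$ and a
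corruption $c_t(a)\in\R$ for each arm. The learner sees the features.
\item The learner draws $a_t\in A_t$ using fresh randomness.
\item A reward $r_t$ is generated. Given everything so far, its mean is
$\ip{\theta}{x_t(a_t)}+c_t(a_t)$.
\item The adversary sees $a_t$ and $r_t$, and reports a value $\widetilde r_t$ to the learner.
\end{enumerate}
The adversary knows $\theta$, the algorithm, and all random draws already made. We write $\|\cdot\|$
for the Euclidean norm of a vector and the operator norm of a matrix.

\begin{assumption}
We have $\|\theta\|\le1$ and $\|x_t(a)\|\le1$. The values $r_t$, $\widetilde r_t$ and
$\ip{\theta}{x_t(a)}+c_t(a)$ lie in $[-1,1]$.
\end{assumption}

Let $\varepsilon_t=\max_a|c_t(a)|\le2$ and $\mu_t^\star=\max_a\ip{\theta}{x_t(a)}$. The sizes of the
two attacks and the regret are the random variables
\[
C=\sum_{t=1}^T\varepsilon_t,\qquad U=\sum_{t=1}^T|\widetilde r_t-r_t|,\qquad
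R_T=\sum_{t=1}^T\big(\mu_t^\star-\ip{\theta}{x_t(a_t)}\big).
\]
Measuring regret with the corrupted means changes $R_T$ by at most $2C$, so our upper bounds hold
under either convention.

\textbf{Attacks on contexts.} In a context attack \cite{garcelon,ding}, the mean reward is
$\ip{\theta}{x_t^\circ(a)}$ for a true feature $x_t^\circ(a)$, but the learner is shown $x_t(a)$.
This is the case $c_t(a)=\ip{\theta}{x_t^\circ(a)-x_t(a)}$, so
$C\le\sum_t\max_a\|x_t^\circ(a)-x_t(a)\|$.

\textbf{Constants.} Throughout, $\delta\in(0,1)$ is the failure probability and
\begin{gather*}
\kappa=\min\{d,K\},\qquad D=2d\log(1+T),\qquad J=\lceil\log_2T\rceil+1,\qquad L=\log(6J^2/\delta),\\
\lambda=1/\sqrt D,\qquad \rho=4\sqrt D,\qquad \Gamma=37\sqrt D .
\end{gather*}
Note that $D\ge d$ and $L\ge1$. The notation $\tO$ hides powers of $\log T$ and $\log(1/\delta)$.
Running times count real arithmetic operations, with matrix square roots and singular value
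decompositions treated as exact.

\section{Attacks of Known Size}\label{sec:known}

\textbf{Setting.} We first build an algorithm with a parameter $B$ that tolerates any attack with
$C+\rho U\le B$.

\textbf{Idea.} Least squares accumulates the vectors $x_t(a_t)\widetilde r_t$. The influence of a
round thus depends on the scale and shape of the features, which the adversary controls. We
accumulate $\phi(a_t)\widetilde r_t$ instead, in suitable coordinates, where the learner chooses the
vectors $\phi(a)$ on a scale that does not depend on the features.

A \emph{plan} is a distribution $p$ on the current arms together with vectors $\phi(a)\in\R^d$ such
that
\begin{equation}\label{eq:plan}
\E_p[\phi(a)]=0,\qquad G:=\E_p[\phi(a)\phi(a)^\top]\preceq I,\qquad
\|\phi(a)\|\le\rho\ \text{ for all }a .
\end{equation}
For any function $c$ and unit vector $v$, the Cauchy--Schwarz inequality gives
$\E_p[\ip{v}{\phi(a)}c(a)]\le(v^\top Gv)^{1/2}\max_a|c(a)|$. Hence
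\begin{equation}\label{eq:bias}
\big\|\E_p[\phi(a)c(a)]\big\|\le\max_a|c(a)| .
\end{equation}
A corruption fixed before the draw therefore biases the statistic by at most $\varepsilon_t$, with
no factor of dimension. A change made after the draw moves it by at most $\rho|\widetilde r_t-r_t|$.

It remains to find a plan that explores enough. Given an estimate $\hth$, a matrix $V\succeq I$ and
features $x(a)$, we define the value of a plan as
\begin{equation}\label{eq:value}
F(p,\phi)=\E_p\ip{\hth+\lambda V^{-1/2}\phi(a)}{x(a)}=\ip{\hth}{\bar x}+\lambda\tr N,
\end{equation}
where $\bar x=\E_p[x(a)]$ and $N=\E_p[\phi(a)x(a)^\top]V^{-1/2}$. The algorithm, shown in
Fig.~\ref{fig:nos}, plays a plan of nearly maximal value.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Input:} $B\ge8\rho L$. Set $\eta=1/B$, $V_1=I$ and $b_1=0$.\\
\textbf{For} $t=1,\dots,T$ \textbf{do}
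\begin{enumerate}[leftmargin=6mm,itemsep=0mm]
\item With $\hth_t=V_t^{-1}b_t$ and $V=V_t$, find a plan $(p_t,\phi_t)$ whose value is within
$1/(2\rho^2T)$ of the maximum and whose matrix $N_t$ is symmetric positive semidefinite.
\item Draw $a_t\sim p_t$ and observe $\widetilde r_t$.
\item Set $b_{t+1}=b_t+\eta V_t^{1/2}\phi_t(a_t)\widetilde r_t$ and
$V_{t+1}=V_t^{1/2}(I+\eta N_t)V_t^{1/2}$.
\end{enumerate}
\end{minipage}}
\caption{Normalized Optimistic Sampling, $\nos(B)$.}
\label{fig:nos}
\end{figure}

The next lemma is the main step. It bounds the regret of a round in terms of the same matrix $N_t$
by which the confidence ellipsoid shrinks.

\begin{lemma}\label{lem:round}
A plan as in Step 1 exists and can be computed in time polynomial in $K$, $d$ and $\log T$. For any
such plan, any arm $a^\star\in A_t$ and any $w\in\R^d$ with $\|w\|\le\rho$,
\[
\ip{\hth_t+\lambda V_t^{-1/2}w}{x_t(a^\star)-\bar x_t}
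\le\lambda\big(2\tr N_t+w^\top N_tw\big)+1/T .
\]
\end{lemma}

The proof (App.~\ref{app:round}) mixes the pair $(a^\star,w)$ into the plan and contracts the other
vectors to restore \eqref{eq:plan}. The value cannot increase by much, which gives the inequality.

Let $\bar R_t=\sum_{s\le t}(\mu_s^\star-\ip{\theta}{\bar x_s})$. We say that round $t$ is
\emph{covered} if
\begin{equation}\label{eq:covered}
\sum_{s\le t}\big(\varepsilon_s+\rho|\widetilde r_s-r_s|\big)\le B
\qquad\text{and}\qquad
\sum_{s\le t}\big(\tr G_s+L\|G_s\|\big)\le B^2/64 .
\end{equation}
The learner can evaluate the second condition. Since $G_s\preceq I$ has rank at most $\kappa$, that
condition always holds when $B\ge8\sqrt{T(\kappa+L)}$.

\begin{prop}\label{prop:base}
With probability at least $1-2e^{-L}$, $\nos(B)$ satisfies $\bar R_t\le\Gamma B$ in every covered
round $t$.
\end{prop}

The proof is in App.~\ref{app:base}. Now suppose that bounds $\bar C\ge C$ and $\bar U\ge U$ are
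given. We start with $B=8\rho L+\bar C+\rho\bar U$. After any round in which the second condition
in \eqref{eq:covered} fails, we double $B$ and restart the algorithm.

We say that an instance \emph{has gap} $\Delta>0$ if every round has an arm $a_t^\star$ such that
$\ip{\theta}{x_t(a_t^\star)-x_t(a)}\ge\Delta-2\varepsilon_t$ for all $a\neq a_t^\star$. This holds
when the best arm leads by $\Delta$ under either the linear means or the corrupted means.

\begin{theorem}\label{thm:known}
If $C\le\bar C$ and $U\le\bar U$, then with probability at least $1-\delta$ this procedure has
regret
\[
R_T=O\Big(\sqrt{DT(\kappa+L)}+\sqrt D\,\bar C+D\bar U+DL\Big).
\]
If the instance has gap $\Delta$, the same bound holds with its first term replaced by
$D^2L/\Delta$.
\end{theorem}

The proof is in App.~\ref{app:known}.

\textbf{Comparison with earlier methods.} The algorithm of \cite{he} limits the influence of a round
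by a scalar weight on the chosen feature, and \cite{chen} uses a related normalization for private
regression. We normalize the whole distribution of the update, which is what gives \eqref{eq:bias}.
Updates with mean zero appear in semiparametric bandits \cite{krish}. Perturbing $\hth$ by
$V^{-1/2}\phi$ is linear Thompson sampling \cite{agrawal,abeille}, where the law of $\phi$ is fixed.
Maximizing over the law of a perturbation has been studied in discrete choice \cite{mishra} and in
multi-armed bandits \cite{li}. Lemma~\ref{lem:round} plays the role of the per-round inequality for
the log-determinant design of \cite{foster}.

\section{Attacks of Unknown Size}\label{sec:unknown}

\textbf{Setting.} The learner is now given only a bound $\bar U\ge U$. Some such bound is necessary:
an algorithm with optimal regret in the absence of attacks cannot withstand $U$ much larger than
$\sqrt T$ \cite{he}. The choice $\bar U=\sqrt T$ adds only $\tO(d\sqrt T)$ to our bound.

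\textbf{Idea.} We adapt the reduction of Wei, Dann and Zimmert \cite{wei}, which builds on the
subsampling of \cite{lykouris}. A copy of \nos\ that acts with probability $\alpha$ meets only about
$\alpha C$ of the corruption. Some copy is therefore within its tolerance, and its rewards serve as
a benchmark for the copies that act more often. We give a full proof, since our adversary can also
see which copy acted and then alter its reward.

Let $\alpha_j=2^{-j}$ for $1\le j<J$ and $\alpha_J=2^{-(J-1)}$. These numbers sum to one. The
algorithm is shown in Fig.~\ref{fig:layer}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Input:} $\bar U$. Set $B_0=8\sqrt{T(\kappa+L)}+8\rho L+4\rho\bar U$.\\
\textbf{For} epochs $k=0,1,\dots$, set $B=2^kB_0$, start $J$ fresh copies of $\nos(B)$, set
$Z_1=\dots=Z_J=0$, and \textbf{repeat}
\begin{enumerate}[leftmargin=6mm,itemsep=0mm]
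\item Receive the features and draw $j_t$ from the distribution $(\alpha_1,\dots,\alpha_J)$.
\item Let copy $j_t$ choose the arm and update. Add $\widetilde r_t/\alpha_{j_t}$ to $Z_{j_t}$.
\item End the epoch if $Z_j-Z_i>(\Gamma+5)B/\alpha_j$ for some $i<j$.
\end{enumerate}
\end{minipage}}
\caption{Layered \nos.}
\label{fig:layer}
\end{figure}

\begin{theorem}\label{thm:unknown}
If $U\le\bar U$, then with probability at least $1-\delta$ Layered \nos\ has regret
\[
R_T\le2J\Gamma(3B_0+27C)+2L
=\tO\Big(\sqrt{d\min\{d,K\}\,T}+\sqrt d\,C+d(\bar U+1)\Big).
\]
In particular, $R_T=\tO(d\sqrt T+\sqrt d\,C+d\bar U)$ for any number of arms.
\end{theorem}

The proof is in App.~\ref{app:unknown}. The bound is in terms of the realized value of $C$.

\textbf{Misspecification.} If $c_t$ is the error of the linear model, Theorem~\ref{thm:unknown}
gives regret $\tO(d\sqrt T+\sqrt d\,\bar\varepsilon T)$, where $\bar\varepsilon$ is the unknown
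arithmetic mean of the errors $\varepsilon_t$. The bound of \cite{foster} has their root mean square
in this place. For example, when $\sqrt T$ rounds have constant error and the others have none, that
bound is of order $T^{3/4}$ in $T$, and ours is of order $\sqrt T$.

\section{Limits of Any Defense}\label{sec:lower}

The three lower bounds below are known, from \cite{dani}, from \cite{lsw,liu} and from
\cite{bogunovic} respectively. We recall their proofs in App.~\ref{app:lower} to confirm that they
hold under our normalization.

\begin{prop}\label{prop:lower}
Let $d\ge4$ and $T\ge d^2$, and let the number of arms be unrestricted. For all
$\bar C,\bar U\ge0$ and every algorithm, there is an instance with $C\le\bar C$ and $U\le\bar U$ on
which
\[
\E R_T\ge\frac14\max\bigg\{\frac{d\sqrt T}{2},\
\min\Big\{T,\Big\lfloor\frac{\bar C}{4}\sqrt{\frac{d}{\log2T}}\Big\rfloor\Big\},\
\min\Big\{T,\Big\lfloor\frac{d\bar U}{2}\Big\rfloor\Big\}\bigg\}.
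\]
\end{prop}

We always have $R_T\le2T$. Taking $\delta=1/T$ in Theorem~\ref{thm:unknown}, we conclude that the
minimax expected regret in this range is
\[
\min\big\{T,\ d\sqrt T+\sqrt d\,\bar C+d\bar U\big\}
\]
up to logarithmic factors, whether or not the learner knows $\bar C$.

\section{Conclusion}

Up to logarithms, one unit of attack costs a linear contextual bandit $\sqrt d$ in regret if it is
made before the arm is drawn, and $d$ if it is made afterwards. One efficient algorithm attains both
rates against adaptive contexts. We have not determined the exact logarithmic factors, nor the
optimal dependence on a small number of arms (see \cite{jin} for that question without attacks). Our
gap-dependent bound needs a bound on $C$. We also leave open the extension to linear Markov decision
processes.

\appendix
\section{Proofs}

We use one standard concentration inequality of Freedman type. Below, $\E_s$ denotes expectation
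given the information available before the $s$th term is drawn.

\begin{lemma}\label{lem:conc}
Each of the following holds for all $t$ simultaneously with probability at least $1-e^{-L}$.
\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item If $\E_sX_s=0$, $|X_s|\le h$ and $\gamma\in(0,1/h]$ is fixed, then
$\sum_{s\le t}X_s\le\gamma\sum_{s\le t}\E_sX_s^2+L/\gamma$.
\item If $Y_s\in[0,h]$, then $\sum_{s\le t}Y_s\le2\sum_{s\le t}\E_sY_s+hL$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $e^z\le1+z+z^2$ for $|z|\le1$, the process
$\exp(\gamma\sum_{s\le t}X_s-\gamma^2\sum_{s\le t}\E_sX_s^2)$ is a supermartingale. Ville's
inequality gives (a). For (b), apply (a) with $X_s=Y_s-\E_sY_s$ and $\gamma=1/h$, and use
$\E_sX_s^2\le h\,\E_sY_s$.
\end{proof}

The regret of a round lies in $[0,2]$. So for each of our algorithms, with probability at least
$1-e^{-L}$,
\begin{equation}\label{eq:realized}
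R_T\le2\bar R_T+2L,
\end{equation}
where $\bar R_T$ is computed from the plans actually played.

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

We drop the index $t$.

\textbf{Computing the plan.} Let there be $n\le K$ arms. Put $\psi(a)=p(a)\phi(a)$, and let $\Psi$
be the $d\times n$ matrix with these columns. By the Schur complement, the conditions on a plan
become
\[
\sum_ap(a)=1,\qquad\sum_a\psi(a)=0,\qquad\|\psi(a)\|\le\rho\,p(a),\qquad
\begin{pmatrix}I&\Psi\\ \Psi^\top&\mathrm{diag}(p)\end{pmatrix}\succeq0 ,
\]
where we take $\phi(a)=0$ if $p(a)=0$. The value \eqref{eq:value} is linear in $(p,\Psi)$, so this
is a semidefinite program. Its feasible set is compact with diameter $O(\rho)$. Within the affine
space defined by the two equations, it contains the ball of radius $1/(4n)$ around the point with
$p$ uniform and $\Psi=0$. The coefficients of the objective are polynomially bounded, because
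$\|\hth\|\le\|b\|\le\rho T(1+T)$ by \eqref{eq:Vnorm} below. The ellipsoid method therefore returns a
feasible point of the required accuracy in the stated time.

Let $N=O_1\Lambda O_2^\top$ be a singular value decomposition for the plan found, and replace $\phi$
by $O_2O_1^\top\phi$. Orthogonal maps preserve \eqref{eq:plan}. The new matrix is
$O_2\Lambda O_2^\top\succeq0$, and its trace is at least the old trace. So the value does not
decrease.

\textbf{The inequality.} Put
\[
s=\frac1{2\rho^2},\qquad Y=s\,ww^\top,\qquad M=(1-2s)(I-Y).
\]
Then $0\preceq Y\preceq I/2$ and $0\preceq M\preceq(1-2s)I$. Define a random pair $(a',\phi')$ as
follows. With probability $s$ it is $(a^\star,w)$. With probability $1-s$, draw $a'\sim p$ and set
\[
\phi'=\frac{M\phi(a')-sw}{1-s}.
\]
We check the three constraints. First, $\E\phi'=sw-sw=0$. Second, $\|\phi'\|\le\rho$ in both cases,
since $((1-2s)\rho+s\rho)/(1-s)=\rho$. Third, the cross terms in the second moment vanish because
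$\E_p\phi=0$, and so
\[
\E[\phi'\phi'^\top]=s\,ww^\top+\frac{MGM+s^2ww^\top}{1-s}
\preceq\frac{M^2+Y}{1-s}\preceq\frac{M+Y}{1-s}=\frac{I-2s(I-Y)}{1-s}\preceq I .
\]
By Jensen's inequality, the law of $a'$ and the vectors $\E[\phi'\mid a'=a]$ form a plan. Its value
is
\[
F'=\E\ip{\hth+\lambda V^{-1/2}\phi'}{x(a')}
=\ip{\hth}{\bar x}+s\ip{\hth+\lambda V^{-1/2}w}{x(a^\star)-\bar x}+\lambda\tr(MN).
\]
Since $N\succeq0$,
\[
\tr(MN)=(1-2s)(\tr N-s\,w^\top Nw)\ge\tr N-s\,(2\tr N+w^\top Nw).
\]
The choice of the plan gives $F'-F(p,\phi)\le1/(2\rho^2T)=s/T$. Substituting and dividing by $s$
proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:base}}\label{app:base}

Here $\E_t$ conditions on everything before the draw of $a_t$, including $c_t$ and the plan.

\textbf{Step 1: growth of $V_t$.} Let $H_t=\E_t[\phi_t(a_t)x_t(a_t)^\top]$. Applying \eqref{eq:bias}
to $c(a)=\ip{v}{x_t(a)}$ for unit vectors $v$ shows that $\|H_t\|\le1$. As $N_t\succeq0$, the
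matrices $V_t$ increase, so $V_t\succeq I$ and $0\preceq\eta N_t\preceq I$. We have
$V_{t+1}-V_t=\eta V_t^{1/2}H_t$, and therefore
$\|V_{t+1}\|\le\|V_t\|+\eta\|V_t\|^{1/2}\le(\|V_t\|^{1/2}+1)^2$. It follows that
\begin{equation}\label{eq:Vnorm}
\|V_t\|^{1/2}\le1+T\qquad\text{for all }t\le T+1 .
\end{equation}
Using $z\le2\log(1+z)$ on $[0,1]$, we obtain
\begin{equation}\label{eq:trace}
\eta\sum_{t\le T}\tr N_t\le2\sum_{t\le T}\log\det(I+\eta N_t)=2\log\det V_{T+1}\le2D .
\end{equation}

\textbf{Step 2: a recursion for the error.} Let
$u_t=V_t^{1/2}(\hth_t-\theta)=V_t^{-1/2}(b_t-V_t\theta)$, so that $\|u_1\|\le1$. The update rule
gives
\[
b_{t+1}-V_{t+1}\theta=V_t^{1/2}(u_t+\eta g_t),\qquad g_t=\phi_t(a_t)\widetilde r_t-H_t\theta .
\]
Since $\E_t[\phi_t(a_t)r_t]=H_t\theta+\E_t[\phi_t(a_t)c_t(a_t)]$, we can write $g_t=m_t+e_t$ with
\[
m_t=\phi_t(a_t)r_t-\E_t[\phi_t(a_t)r_t],\qquad
e_t=\E_t[\phi_t(a_t)c_t(a_t)]+\phi_t(a_t)(\widetilde r_t-r_t).
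\]
The first part satisfies $\E_tm_t=0$, $\|m_t\|\le2\rho$ and $\E_t[m_tm_t^\top]\preceq G_t$. By
\eqref{eq:bias}, the second satisfies $\|e_t\|\le\zeta_t:=\varepsilon_t+\rho|\widetilde r_t-r_t|$.

Let $P_t=(I+\eta N_t)^{-1}$. Then $V_{t+1}^{-1}=V_t^{-1/2}P_tV_t^{-1/2}$, and
$0\preceq P_t\preceq I-\eta N_t/2$ because $1/(1+z)\le1-z/2$ on $[0,1]$. Hence
\begin{align}
\|u_{t+1}\|^2&=(u_t+\eta g_t)^\top P_t(u_t+\eta g_t)\notag\\
&\le\|u_t\|^2-\frac\eta2u_t^\top N_tu_t+2\eta\,m_t^\top P_tu_t+2\eta\zeta_t\|u_t\|
+2\eta^2\|m_t\|^2+2\eta^2\zeta_t^2 .\label{eq:rec}
\end{align}

\textbf{Step 3: the noise.} Let $X_s=2\eta\,m_s^\top P_su_s\one{\|u_s\|\le4}$. Both $P_s$ and $u_s$
are determined before $a_s$ is drawn, so $\E_sX_s=0$. Also $|X_s|\le16\eta\rho\le2/L$ and
$\E_sX_s^2\le64\eta^2\|G_s\|$. Apply Lemma~\ref{lem:conc}(a) to $X_s$ with $\gamma=L/2$, and
Lemma~\ref{lem:conc}(b) to $\|m_s\|^2\in[0,4\rho^2]$. With probability at least $1-2e^{-L}$, every
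covered round $t$ satisfies
\begin{align*}
\sum_{s\le t}X_s&\le32\eta^2L\sum_{s\le t}\|G_s\|+2\le\frac52,\\
2\eta^2\sum_{s\le t}\|m_s\|^2&\le4\eta^2\sum_{s\le t}\tr G_s+8\eta^2\rho^2L\le\frac1{16}+\frac18 .
\end{align*}
We work on this event.

\textbf{Step 4: the error stays bounded.} We claim that every covered round $t$ satisfies
\begin{equation}\label{eq:invariant}
\|u_{t+1}\|^2+\frac\eta2\sum_{s\le t}u_s^\top N_su_s\le16 .
\end{equation}
All rounds before a covered round are covered. So by induction we may assume that $\|u_s\|\le4$ for
all $s\le t$. Sum \eqref{eq:rec} over $s\le t$ and use $\eta\sum_{s\le t}\zeta_s\le1$. The left side
of \eqref{eq:invariant} is then at most $1+\frac52+8+\frac3{16}+2<16$, which proves the claim.

\textbf{Step 5: the regret.} Let $t$ be covered and $s\le t$. The vector $w=-u_s/\lambda$ has norm
at most $4/\lambda=\rho$, and $\hth_s+\lambda V_s^{-1/2}w=\theta$. Lemma~\ref{lem:round}, applied to
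the best arm, gives
\[
\mu_s^\star-\ip{\theta}{\bar x_s}\le2\lambda\tr N_s+u_s^\top N_su_s/\lambda+1/T .
\]
By \eqref{eq:trace} and \eqref{eq:invariant},
$\bar R_t\le4\lambda DB+32B/\lambda+1=36\sqrt D\,B+1\le\Gamma B$. \qed

\medskip
\textbf{Idle rounds.} A round with a single arm forces $\phi=0$ and leaves the state of \nos\
unchanged. Consider a copy that acts only in some rounds, where the decision to act is made before
the arm is drawn. In every other round, we may regard it as facing a single arm with feature,
corruption and reward zero. Proposition~\ref{prop:base} thus applies to the copy, with all sums taken
over the rounds in which it acts.

\subsection{Proof of Theorem~\ref{thm:known}}\label{app:known}

Call the rounds between two restarts an epoch. An epoch with parameter $B$ ends in a restart only if
\begin{equation}\label{eq:restart}
B<8\sqrt{T(\kappa+L)} .
\end{equation}
The right side is at most $8\rho L\sqrt T$, and the initial parameter is at least $8\rho L$. So there
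are at most $J$ epochs. With probability at least $1-(2J+1)e^{-L}\ge1-\delta$, inequality
\eqref{eq:realized} holds and Proposition~\ref{prop:base} holds in every epoch.

Every round of an epoch, except possibly the last, is covered. The epoch therefore contributes at
most $\Gamma B+2$ to $\bar R_T$. Summing the geometric series gives
$\bar R_T\le4\Gamma B_{\rm last}$, where $B_{\rm last}$ is the parameter of the last epoch. By
\eqref{eq:restart},
\[
B_{\rm last}\le\max\big\{8\rho L+\bar C+\rho\bar U,\ 16\sqrt{T(\kappa+L)}\big\},
\]
which proves the first bound.

Now suppose that the instance has gap $\Delta$, and let $q_t=1-p_t(a_t^\star)$. Since $\phi_t$ has
mean zero, $p_t(a_t^\star)\|\phi_t(a_t^\star)\|\le\rho q_t$. Hence
\[
\tr G_t=p_t(a_t^\star)\|\phi_t(a_t^\star)\|^2+\sum_{a\ne a_t^\star}p_t(a)\|\phi_t(a)\|^2
\le2\rho^2q_t .
\]
The gap condition gives $\Delta q_t\le\mu_t^\star-\ip{\theta}{\bar x_t}+2\varepsilon_t$. Over an
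epoch with parameter $B$ we thus have
$\sum_tq_t\le(\Gamma B+2+2\bar C)/\Delta\le2\Gamma B/\Delta$. If the epoch ends in a restart, then
\[
\frac{B^2}{64}<\sum_t\big(\tr G_t+L\|G_t\|\big)\le2L\sum_t\tr G_t\le\frac{8L\rho^2\Gamma B}{\Delta}.
\]
So $B<512L\rho^2\Gamma/\Delta$. Using this in place of \eqref{eq:restart} proves the second bound,
because $\rho^2\Gamma^2=O(D^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

Fix an epoch $k\le J-1$, with parameter $B=2^kB_0$. All sums below run from the start of this epoch
to some round in it. Define
\[
S=\sum_s\mu_s^\star,\qquad
Q_j=\sum_s\one{j_s=j}\big(\mu_s^\star-\ip{\theta}{\bar x_s}\big)\ge0,\qquad
C_j=\sum_s\one{j_s=j}\,\varepsilon_s .
\]
The choice of $B_0$ gives $2L\le B/4$, $U\le\rho U\le B/4$ and $TL\le B^2/64$.

\textbf{Step 1: the good event.} We require three statements for each copy $j$, at all times in the
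epoch.

First, $\varepsilon_s\in[0,2]$ is fixed before $j_s$ is drawn. Lemma~\ref{lem:conc}(b) gives
\begin{equation}\label{eq:Cj}
C_j\le2\alpha_jC+2L .
\end{equation}

Second, the conclusion of Proposition~\ref{prop:base} holds for the copy. Call $j$ \emph{safe} if
$\alpha_jC\le B/4$. A safe copy has $C_j+\rho U\le B$ by \eqref{eq:Cj}, so all its rounds are
covered. Thus
\begin{equation}\label{eq:safe}
Q_j\le\Gamma B\qquad\text{for every safe }j .
\end{equation}

Third, let $\bar c_s=\E_{a\sim p_s}[c_s(a)]$, where $p_s$ belongs to the plan played in round $s$,
and let
\[
X_s=\one{j_s=j}\big(r_s-\ip{\theta}{\bar x_s}-\bar c_s+\mu_s^\star\big)-\alpha_j\mu_s^\star .
\]
Given everything before the draw of $j_s$, this variable has mean zero, absolute value at most $4$
and variance at most $9$. Lemma~\ref{lem:conc}(a), applied to $\pm X_s$ with $\gamma=2L/B\le1/4$,
gives $|\sum_sX_s|\le18LT/B+B/2\le B$. By the definitions,
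\[
\alpha_j(Z_j-S)+Q_j=\sum_sX_s+\sum_s\one{j_s=j}\big(\bar c_s+\widetilde r_s-r_s\big).
\]
The last sum is at most $C_j+U$ in absolute value. Together with \eqref{eq:Cj}, this yields
\begin{equation}\label{eq:Z}
\big|Z_j-S+Q_j/\alpha_j\big|\le2C+2B/\alpha_j .
\end{equation}

For one epoch and one copy, these statements fail with probability at most $5e^{-L}$. They hold for
all $k\le J-1$ and all $j$, along with \eqref{eq:realized}, with probability at least
$1-(5J^2+1)e^{-L}\ge1-\delta$. The rest of the proof is deterministic on this event.

\textbf{Step 2: the number of epochs.} Suppose that $B\ge2C$. Every copy is safe, since
$\alpha_j\le1/2$. For $i<j$ we have $\alpha_i\ge\alpha_j$, so \eqref{eq:safe} and \eqref{eq:Z} give
\[
Z_j-Z_i\le Q_i/\alpha_i+4C+4B/\alpha_j\le(\Gamma+5)B/\alpha_j .
\]
The test therefore never ends this epoch. Epoch $J-1$ has $B\ge8T\ge2C$, so there are at most $J$
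epochs. Every epoch that starts has $B\le\max\{B_0,4C\}$, and the parameters of all epochs sum to at
most $2B_0+8C$.

\textbf{Step 3: the regret of an epoch.} Consider a round after which the test does not end the
epoch. Copy $J$ is safe, because $\alpha_JC\le2\le B/4$. Let $j$ be the smallest safe index. All
copies $i\ge j$ are safe, so they contribute at most $J\Gamma B$ in total.

If $j>1$, then $\alpha_{j-1}C>B/4$, and hence $B/\alpha_j<8C$. For $i<j$, we use \eqref{eq:Z} for
$i$, then the test, and then \eqref{eq:Z} and \eqref{eq:safe} for $j$:
\begin{align*}
Q_i/\alpha_i&\le S-Z_i+2C+2B/\alpha_j\\
&\le S-Z_j+2C+(\Gamma+7)B/\alpha_j\\
&\le4C+(2\Gamma+9)B/\alpha_j\ \le\ 19\Gamma C .
\end{align*}
Since $\sum_i\alpha_i=1$, these copies contribute at most $19\Gamma C$ in total. The last round of
the epoch adds at most $2$, so the epoch contributes at most $J\Gamma B+19\Gamma C+2$ to $\bar R_T$.

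Summing over the epochs gives
\[
\bar R_T\le J\Gamma(2B_0+8C)+19J\Gamma C+2J\le J\Gamma(3B_0+27C),
\]
and \eqref{eq:realized} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

For each term we bound the regret averaged over a random $\theta$.

\textbf{No attack.} Let the features be $\{\pm1/\sqrt d\}^d$, let $\theta$ be uniform on
$\{\pm\frac14\sqrt{d/T}\}^d$, and let the rewards take values in $\{\pm1\}$. All means lie in
$[-1/4,1/4]$, and flipping one coordinate of $\theta$ changes each mean by $1/(2\sqrt T)$. The
Kullback--Leibler divergence between sign variables with means $\mu$ and $\mu'$ is at most
$(\mu-\mu')^2/(1-\mu'^2)$. So the two laws of the history have divergence at most $4/15$, and total
variation distance at most $1/2$. In each round, each coordinate of the chosen feature therefore has
the wrong sign with probability at least $1/4$. A wrong sign costs $1/(2\sqrt T)$, which gives
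$\E R_T\ge d\sqrt T/8$.

\textbf{Attack before the draw.} Put $\epsilon=2\sqrt{\log(2T)/d}$, and suppose first that
$\epsilon\le1/2$. By Hoeffding's inequality and a union bound for random sign vectors, there are
unit vectors $x(1),\dots,x(2T)$ whose pairwise inner products are at most $\epsilon$ in absolute
value. Let $\theta=x(a^\star)$ for a uniform index $a^\star$. During the first
$n=\min\{T,\lfloor\bar C/\epsilon\rfloor\}$ rounds, set $c_t(a^\star)=0$ and
$c_t(a)=-\ip{\theta}{x(a)}$ for $a\ne a^\star$, and let $r_t=\one{a_t=a^\star}$. A learner that sees
only zeros tries at most $T$ arms. With probability at least $1/2$, it thus misses $a^\star$ in all
$n$ rounds and loses at least $1/2$ in each. So $\E R_T\ge n/4$.

If $\epsilon>1/2$, the claimed bound is at most $\min\{T,\lfloor\bar C\rfloor\}$. Let $v$ be a unit
vector, let the features be $\pm v$, and let $\theta$ be uniform on $\{\pm v\}$. Cancel both means
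and return zero rewards for $\min\{T,\lfloor\bar C\rfloor\}$ rounds. The expected regret is $1$ in
each of these rounds.

In both cases the corruption is a context attack of cost at most $\bar C$: the true feature of a
corrupted arm is $x(a)-\ip{\theta}{x(a)}\theta$.

\textbf{Attack after the draw.} Let the features be the standard basis vectors, let $\theta$ be the
feature of a uniform arm $a^\star$, and let $r_t=\one{a_t=a^\star}$. The adversary reports zero for
the first $\lfloor\bar U\rfloor$ pulls of $a^\star$. Put $n=\min\{T,\lfloor d\bar U/2\rfloor\}$, and
consider the learner's first $n$ rounds when every report is zero. By Markov's inequality, with
probability at least $1/2$ it pulls $a^\star$ at most $2n/d\le\min\{\bar U,n/2\}$ times. On this
event the run coincides with the run under attack, and the regret is at least $n/2$. So
$\E R_T\ge n/4$. \qed

\end{document}
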